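\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{cond}[theo]{Condition}
\newtheorem{ex}[theo]{Example}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\hell}{\mathscr{H}}
\newcommand{\kulb}{\mathscr{K}}
\newcommand{\vari}{\mathscr{V}}
\newcommand{\pdiv}{\mathscr{D}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Rates for the Strong Convergence of\\ Peaks Over a Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

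\begin{abstract}
Extreme value theory approximates the law of the excesses over a high threshold by a generalised Pareto distribution. Padoan and Rizzelli bounded the Hellinger error of this approximation under a second-order von Mises condition. We determine the error without that condition. For every distribution with a positive density in its upper tail, and at every threshold, the error is comparable to a weighted mean-square oscillation of the square root of the quantile density. The constants depend only on the shape parameters allowed. The one exception is the shape $-1/2$, where a logarithmic factor can occur. We deduce a necessary and sufficient condition for any monotone or regularly varying rate, valid for all shapes. For shapes other than $-1/2$ we also give an asymptotic equivalent of the error, assuming only that it tends to zero. Under the second-order condition we find the exact constants for the Hellinger and variational distances and the Kullback--Leibler divergence, for all values of the first- and second-order parameters.
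\end{abstract}

\section{Introduction}

The peaks over threshold (POT) method models the excesses of a random variable over a high level $t$ by a generalised Pareto (GP) distribution. It rests on the limit theorem of \citet{BdH} and \citet{Pic}. The speed of convergence was studied by \citet{RW} in the uniform distance and by \citet{BDV} in Wasserstein distance. For likelihood-based inference the Hellinger distance is particularly relevant, because it determines how many excesses can be treated as an exact GP sample.

\citet{PR} assume that the distribution function is twice differentiable and that its von Mises rate function $A$ has constant sign and is regularly varying with index $\rho\le0$. Their main theorem bounds the Hellinger distance by an unspecified multiple of $|A|$ at all sufficiently high thresholds. They deduce a bound on the Kullback--Leibler divergence when $\rho<0$ and the tail index $\gamma$ is not zero. Under the same assumption, \citet[Proposition 2.3]{PR2} show that the Hellinger distance has order $|A|$ for all $\gamma>-1/2$, without recentring. In earlier work, \citet{Smi} showed under smoothness conditions that a threshold-dependent, or penultimate, shape can reduce the Hellinger error; see \citet{Wor} for the uniform distance. \citet{FM} related rates in the von Mises conditions to rates of convergence of extremes, in both directions, and \citet{dHR} found the exact variational rate for maxima under a second-order von Mises condition.

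The main contribution of this article is a description of the Hellinger error that requires no derivative of the density, no sign condition and no regular variation. Theorem \ref{th:order} gives matching upper and lower bounds at every threshold, with constants that do not depend on the distribution. It covers fixed and penultimate shapes, and it does not even assume a domain of attraction. Theorem \ref{th:equiv} sharpens the order of magnitude to an asymptotic equivalent. In the setting of \citet{PR}, Theorem \ref{th:const} and Proposition \ref{pr:div} replace their bounds by limits with explicit constants. This includes the Kullback--Leibler divergence for $\gamma=0$ and for $\rho=0$, which their general result does not cover.

Section \ref{sec:back} fixes the notation and recalls the known bound. Section \ref{sec:res} states the results, and Section \ref{sec:proofs} contains the proofs.

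\section{Background}\label{sec:back}

Let $X$ have distribution function $F$ with upper end-point $x^*\le\infty$. Our only standing assumption is that, for some $x_0<x^*$, $F$ is absolutely continuous on $(x_0,\infty)$, with a density $f$ that is positive almost everywhere on $(x_0,x^*)$. Throughout, $t\in(x_0,x^*)$ and $v=1/(1-F(t))$. Put
$$
U(u)=F^{\leftarrow}(1-1/u),\qquad s(x)=(1-F(x))/f(x).
$$
The inverse of an absolutely continuous function with almost everywhere positive derivative is absolutely continuous. Hence $U$ is locally absolutely continuous on $[v,\infty)$, and $uU'(u)=s(U(u))$ almost everywhere.

Given $X>t$, the rescaled excess $(X-t)/\sigma$ has density $l_{t,\sigma}(x)=\sigma vf(t+\sigma x)$, $x>0$. The GP distribution function is $H_\gamma(x)=1-(1+\gamma x)_+^{-1/\gamma}$, $x>0$, read as $1-e^{-x}$ for $\gamma=0$, and $h_\gamma$ is its density. For densities $l,h$ on the real line and $k\ge1$, write
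\begin{align*}
\hell^2(l;h)&=\int(\sqrt l-\sqrt h)^2, & \vari(l;h)&=\int(l-h)_+,\\
\kulb(l;h)&=\int l\ln(l/h), & \pdiv_k(l;h)&=\int l\,|\ln(l/h)|^k .
\end{align*}
Since $\hell^2\le2\vari\le2\hell$, convergence in Hellinger distance is the same as convergence in variation. The following is the assumption of \citet{RW} and \citet{PR}. We use it only in Section \ref{sec:so}.

\begin{cond}\label{cond:SO}
Near $x^*$, $F$ is twice differentiable and $f>0$. The function
\begin{equation}\label{eq:A}
A(u)=\frac{uU''(u)}{U'(u)}+1-\gamma
\end{equation}
tends to zero and has constant sign near infinity, and $|A|$ is regularly varying with index $\rho\le0$.
\end{cond}

Under this condition, Theorem 3.2 of \citet{PR} gives
\begin{equation}\label{eq:PR}
\hell(l_{t,s(t)};h_\gamma)=O(|A(v)|),\qquad t\to x^*,
\end{equation}
for $\gamma\ge0$. For $\gamma<0$ it is stated for a shifted density, to which we return after Proposition \ref{pr:div}.

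\section{Sharp results for POT}\label{sec:res}

Section \ref{sec:order} gives the order of the Hellinger error and Section \ref{sec:equiv} an asymptotic equivalent. Section \ref{sec:so} computes the limits under Condition \ref{cond:SO}.

\subsection{Convergence rates without smoothness assumptions}\label{sec:order}

Let $\Gamma$ be a compact interval of shapes, possibly a single point. The error of the best GP approximation with shape in $\Gamma$ is
$$
d_\Gamma(t)=\inf_{\gamma\in\Gamma,\ \sigma>0}\hell(l_{t,\sigma};h_\gamma).
$$
We describe it through the locally square integrable function
$$
g_{\gamma,v}(y)=\bigl\{e^{-\gamma y}s(U(ve^y))\bigr\}^{1/2},\qquad y\ge0 .
$$
Its square is proportional to $u^{1-\gamma}U'(u)$ at $u=ve^y$, so it is constant exactly when the excess over $t$ is GP with shape $\gamma$. Its relative oscillation over a window of fixed length is measured by
\begin{equation}\label{eq:omega}
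\omega_\gamma^2(v)=\min_{c>0}\frac12\int_0^2(cg_{\gamma,v}(y)-1)^2\diff y
=1-\frac{\bigl(\int_0^2g_{\gamma,v}\bigr)^2}{2\int_0^2g_{\gamma,v}^2}.
\end{equation}
This quantity involves $F$ only between $U(v)$ and $U(e^2v)$. Set
$$
\omega_\Gamma(v)=\min_{\gamma\in\Gamma}\omega_\gamma(v),\qquad
\Omega_\Gamma^2(v)=\sum_{j=0}^\infty e^{-j}\omega_\Gamma^2(e^jv)\le\frac e{e-1}.
$$
When $\Gamma=\{\gamma\}$ we write $d_\gamma$ and $\Omega_\gamma$.

\begin{theo}\label{th:order}
There is a constant $C$, depending only on $\Gamma$, such that the following hold for every $F$ as in Section \ref{sec:back} and every $t\in(x_0,x^*)$.
\begin{enumerate}
\item If $-1/2\notin\Gamma$, then
$$
C^{-1}\Omega_\Gamma(v)\le d_\Gamma(t)\le C\,\Omega_\Gamma(v).
$$
\item For every $\Gamma$,
$$
C^{-1}\Omega_\Gamma(v)\le d_\Gamma(t)\le C\min\Bigl\{\Omega_\Gamma(v)\ln\frac4{\Omega_\Gamma(v)},\ \sup_{j\ge0}e^{-j/8}\omega_\Gamma(e^jv)\Bigr\}.
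$$
\item Let $\Gamma=\{\gamma\}$ with $\gamma>-1/2$. For any $\sigma>0$, put $E_\sigma^2=\frac12\int_0^2(\sigma^{-1/2}g_{\gamma,v}-1)^2$. Then
$$
C^{-1}\{\Omega_\gamma(v)+\min(1,E_\sigma)\}\le\hell(l_{t,\sigma};h_\gamma)\le C\{\Omega_\gamma(v)+\min(1,E_\sigma)\}.
$$
\end{enumerate}
For $\Gamma=\{-1/2\}$ the logarithm in (b) is attained: there is a sequence of pairs $(F,t)$ along which $0<\Omega_\Gamma\to0$ and $d_\Gamma\ge C^{-1}\Omega_\Gamma\ln(4/\Omega_\Gamma)$.
\end{theo}

The affinity $1-\hell^2/2$ is multiplicative over product measures. So, for $-1/2\notin\Gamma$, a sample of $n=n(t)$ independent excesses can be approximated by a GP sample with shape in $\Gamma$, with vanishing variational error, if and only if $n\Omega_\Gamma^2(v)\to0$. For regular rates a single window suffices, and no shape is exceptional.

\begin{cor}\label{cor:iff}
Let $r$ be a positive function that is nonincreasing, or regularly varying with nonpositive index. For every $\Gamma$, as $t\to x^*$,
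$$
d_\Gamma(t)=O(r(v))\quad\Longleftrightarrow\quad\omega_\Gamma(v)=O(r(v)),
$$
and the same holds with $o$ in place of $O$. In particular, suitably rescaled excesses converge to $H_\gamma$ in variation if and only if $\omega_\gamma(v)\to0$.
\end{cor}

\subsection{Exact asymptotics}\label{sec:equiv}

Let $\LL=L^2((0,\infty),e^{-y}\diff y)$, with norm $\|\cdot\|$, and let $I\eta(y)=\int_0^y\eta(u)\diff u$. For $\gamma\ne-1/2$ and $G\in\LL$ define
\begin{equation}\label{eq:N}
\NN_\gamma(G)=\min\bigl\{\|\eta\|:\ \eta\in\LL,\ \ \eta+\gamma I\eta-G\text{ is constant}\bigr\}.
\end{equation}
The square of $\NN_\gamma$ is a quadratic form, written out in Lemma \ref{lem:N}.

\begin{theo}\label{th:equiv}
Let $\gamma\ne-1/2$ and suppose that $d_\gamma(t)\to0$ as $t\to x^*$. Then $g_{\gamma,v}\in\LL$ for all large $v$, and
$$
d_\gamma(t)=(1+o(1))\,\frac{\NN_\gamma(g_{\gamma,v})}{\|g_{\gamma,v}\|}.
$$
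\end{theo}

For instance, $\NN_0$ is the standard deviation under the exponential law. Whenever the rescaled excesses converge in variation to that law,
$$
d_0^2(t)=(1+o(1))\,\frac{\operatorname{Var}(\sqrt{s(X)}\mid X>t)}{\mathbb E(s(X)\mid X>t)}.
$$
When the function $A$ exists, the results can be expressed through it. It may change sign and need not be regularly varying.

\begin{cor}\label{cor:A}
Let $\gamma\neq-1/2$ and $\kappa=|\gamma+1/2|$. Suppose that $\ln U'$ is locally absolutely continuous, and define $A$ by \eqref{eq:A}.
\begin{enumerate}
\item For every $t$, with $C$ depending only on $\gamma$,
$$
d_\gamma^2(t)\le C\int_0^\infty A^2(ve^y)e^{-y}\diff y .
$$
If $\gamma>-1/2$, the same bound holds for $\hell^2(l_{t,s(t)};h_\gamma)$.
\item If $A(u)\to0$ as $u\to\infty$, then as $t\to x^*$
$$
d_\gamma^2(t)=\frac{1+o(1)}{8\kappa}\int_0^\infty\!\!\int_0^\infty A(ve^y)A(ve^u)\,e^{-(y+u)/2}\bigl\{e^{-\kappa|y-u|}-e^{-\kappa(y+u)}\bigr\}\diff y\diff u .
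$$
\end{enumerate}
\end{cor}

By Potter's bounds, part (a) contains \eqref{eq:PR}. The next example shows that Theorem \ref{th:equiv} gives exact rates even when $A$ is unbounded.

\begin{ex}\label{ex:osc}
Let $\gamma\ne-1/2$ and $\nu,\tau>0$, and suppose that $U'(u)=u^{\gamma-1}\{1+u^{-\nu}\sin(u^\tau)\}^2$ for large $u$. Then $A$ changes sign infinitely often, with amplitude of order $u^{\tau-\nu}$. Whatever the value of $\tau$,
$$
d_\gamma(t)\sim v^{-\nu}/\sqrt{2+4\nu}.
$$
\end{ex}

\subsection{Limits under the second-order condition}\label{sec:so}

We now give the constants for the best scale, and for the best scale and shape. The value $\gamma=-1/2$ is included.

\begin{theo}\label{th:const}
Assume Condition \ref{cond:SO}, with any $\gamma\in\mathbb R$ and $\rho\le0$, and let $\Gamma$ contain $\gamma$ in its interior. Then
$$
\lim_{t\to x^*}\frac{d_\gamma(t)}{|A(v)|}=K_{\gamma,\rho}:=\frac1{\sqrt{1-2\rho}\,\bigl(1-2\rho+|1+2\gamma|\bigr)},
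\qquad
\lim_{t\to x^*}\frac{d_\Gamma(t)}{|A(v)|}=\frac{|\rho|}{1-\rho}\,K_{\gamma,\rho}.
$$
\end{theo}

Thus a penultimate shape improves the order of the error if and only if $\rho=0$. Our last result concerns explicit normings. For $\gamma\ge0$ put
$$
\tilde s(t)=s(t),\qquad \chi(y)=\int_0^ye^{\rho u-\gamma(y-u)}\diff u,\qquad V=\frac2{(1-2\rho)(1+\gamma-\rho)(1+2\gamma)},
$$
and for $\gamma<0$ put
$$
\tilde s(t)=-\gamma(x^*-t),\qquad\chi(y)=\frac{e^{\rho y}}{\gamma+\rho},\qquad V=\frac1{(1-2\rho)(\gamma+\rho)^2}.
$$
In both cases $V=\|\chi\|^2$. Let $W_k=\int_0^\infty|I\chi(y)-\chi(y)|^ke^{-y}\diff y$.

\begin{prop}\label{pr:div}
Assume Condition \ref{cond:SO}, with any $\gamma\in\mathbb R$ and $\rho\le0$, and let $t\to x^*$.
\begin{enumerate}
\item For $l=l_{t,\tilde s(t)}$ and every $k\ge1$,
$$
\frac{\hell^2(l;h_\gamma)}{A^2(v)}\to\frac V4,\qquad
\frac{\kulb(l;h_\gamma)}{A^2(v)}\to\frac V2,\qquad
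\frac{\vari(l;h_\gamma)}{|A(v)|}\to\frac{W_1}2,\qquad
\frac{\pdiv_k(l;h_\gamma)}{|A(v)|^k}\to W_k .
$$
\item If $\gamma\le-1/2$, then $\hell(l_{t,s(t)};h_\gamma)/|A(v)|\to\infty$.
\item If $\gamma<0$ and $\mu_t=(x^*-t)/s(t)+1/\gamma$, then
$$
\liminf_{t\to x^*}\frac{\hell^2(l_{t,s(t)}(\cdot+\mu_t);h_\gamma)}{|A(v)|}\ge\frac1{\gamma(\gamma+\rho)}.
$$
\end{enumerate}
\end{prop}

Corollary 3.6 of \citet{PR} bounds $\kulb$ and $\pdiv_k$, $k\ge2$, by $O(A^2(v))$ when $\gamma\ne0$ and $\rho<0$. Part (a) removes both restrictions and shows that $\pdiv_k$ has order $|A(v)|^k$.

Parts (b) and (c) explain why we rescale when $\gamma<0$. The shift $\mu_t$, used in Theorem 3.2 of \citet{PR}, aligns the upper end-points of the two densities but separates the lower ones. By (c), their bound does not hold for $\gamma<0$ if the Hellinger integral is taken over the whole line. By (b), the value $\gamma=-1/2$ must be excluded from their Corollary 3.5(a). The scale $\tilde s(t)$ aligns both end-points and gives the rate $|A(v)|$ for every $\gamma<0$.

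\section{Proofs}\label{sec:proofs}

\subsection{Additional notation}

Following \citet{RW} and \citet{PR}, we work on the exponential scale. As in the latter paper, we cut the Hellinger integral at a level that is logarithmic in the error. Given $t$, $\gamma\in\Gamma$ and $\sigma>0$, write $g=g_{\gamma,v}$, $l=l_{t,\sigma}$, $\hell=\hell(l;h_\gamma)$ and
$$
Q(y)=\frac{U(ve^y)-t}\sigma=\frac1\sigma\int_0^ye^{\gamma u}g^2(u)\diff u,\qquad z(y)=-\ln\{1-H_\gamma(Q(y))\},\qquad q(y)=z(y)-y .
$$
If $z(N)<\infty$, then $z$ is absolutely continuous on $[0,N]$, and almost everywhere on that interval
\begin{equation}\label{eq:basic}
l(Q)Q'=e^{-y},\qquad h_\gamma(Q)Q'=z'e^{-z},\qquad z'=\frac{Q'}{1+\gamma Q}=\frac{g^2e^{-\gamma q}}\sigma .
\end{equation}
We then put $\xi=\sqrt{z'}-1$. For an interval $J$ and an integer $j\ge0$, let
$$
\|\phi\|_J=\|\phi\one_J\|,\qquad[\phi]_j=\int_j^{j+1}|\phi(y)|\diff y .
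$$
For a function denoted by $w$, we write $w_j=(\int_j^{j+1}w^2\diff y)^{1/2}$. Thus $[2w+w^2]_j\le3w_j$ whenever $w_j\le1$. Young's convolution inequality, with kernel $e^{-y/2}$, gives Hardy's inequality
\begin{equation}\label{eq:hardy}
\|I\phi\|_{[0,N]}\le2\|\phi\|_{[0,N]},\qquad 0<N\le\infty .
\end{equation}

Two solutions of $p'+\gamma p=\phi$ are
$$
R_+\phi(y)=\int_0^ye^{-\gamma(y-u)}\phi(u)\diff u,\qquad R_-\phi(y)=-\int_y^\infty e^{-\gamma(y-u)}\phi(u)\diff u,
$$
the second when the integral converges. Let $R=R_+$ if $\gamma>-1/2$ and $R=R_-$ otherwise, and let $\kappa=|\gamma+1/2|$.

Finally, put $\omega_j=\omega_\Gamma(e^jv)$, $\Omega=\Omega_\Gamma(v)$ and
$$
S_j=\sum_{i=0}^j\omega_i,\qquad M_j=\sum_{i=0}^j(j-i+1)\omega_i .
$$
The letter $C$ denotes constants that may change from line to line. Before Section \ref{sec:pfconst} they depend only on $\Gamma$. Young's inequality for sequences and direct summation give, respectively,
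\begin{gather}
\sum_{j\ge0}e^{-j}M_j^2\le C\Omega^2,\label{eq:M1}\\
M_j\le Cbe^{\lambda j}\ \text{ for all }j,\quad\text{if }\lambda\ge1/8\text{ and }\omega_i\le be^{\lambda i}\text{ for all }i.\label{eq:M2}
\end{gather}
Note that $\omega_i\le\Omega e^{i/2}$ always holds.

\subsection{Auxiliary results}

The first lemma is a truncated form of the classical expression of the Hellinger distance through hazard rates. See \citet[Ch.~IV]{JS}, and \citet{EJ} for its infinitesimal version.

\begin{lem}\label{lem:id}
For all $y\ge0$, $|e^{-q(y)/2}-1|\le e^{y/2}\hell$. If $z(N)<\infty$, then
$$
0\le\hell^2-\int_0^N\xi^2e^{-y-q/2}\diff y\le2e^{-N-q(N)/2}.
$$
\end{lem}

\begin{proof}
The norms of $\sqrt l$ and $\sqrt{h_\gamma}$ in $L^2(Q(y),\infty)$ are $e^{-y/2}$ and $e^{-z(y)/2}$. The triangle inequality gives the first claim. Let $b=e^{-(N+z(N))/2}$ and $b'=\int_{Q(N)}^\infty\sqrt{lh_\gamma}$, so that $0\le b'\le b$. By \eqref{eq:basic},
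$$
\hell^2=2-2b'-2\int_0^N\sqrt{z'}e^{-(y+z)/2}\diff y,\qquad\text{while}\qquad\int_0^N(1+z')e^{-(y+z)/2}\diff y=2-2b .
$$
The difference in the statement therefore equals $2(b-b')$.
\end{proof}

The next two lemmas pass from $\hell$ to $g$ and back.

\begin{lem}\label{lem:low}
Let $w=\sigma^{-1/2}g-1$, and suppose that $\delta:=e^{N/2}\hell\le1/2$. Then $|q|\le4\delta$ on $[0,N]$, and
$$
\|\xi\|_{[0,N]}\le e^\delta\hell,\qquad\|q\|_{[0,N]}+\|w\|_{[0,N]}\le C\hell,\qquad\|w-\xi-\gamma I\xi\|_{[0,N]}\le C\delta\hell .
$$
\end{lem}

\begin{proof}
The bounds on $|q|$ and on $\xi$ follow from Lemma \ref{lem:id}. Since $q'=2\xi+\xi^2$ and $q(0)=0$, we have $q=2I\xi+I(\xi^2)$. On $[0,N]$,
$$
0\le I(\xi^2)\le e^N\|\xi\|_{[0,N]}^2\le C\delta^2 .
$$
Also $\int_0^NI(\xi^2)e^{-y}\diff y\le\|\xi\|_{[0,N]}^2$ by Fubini's theorem. Hence $\|I(\xi^2)\|_{[0,N]}\le C\delta\hell$, and \eqref{eq:hardy} yields $\|q\|_{[0,N]}\le C\hell$. By \eqref{eq:basic}, $1+w=(1+\xi)e^{\gamma q/2}$, so
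$$
|w-\xi-\gamma q/2|\le C\delta(|q|+|\xi|).
$$
The remaining two bounds follow.
\end{proof}

\begin{lem}\label{lem:up}
Let $w=cg-1$ with $c>0$. Let $p$ solve $p'+\gamma p=2w+w^2$ on $[0,N]$, with $1+\gamma p>0$ there, and take $\sigma=(1+\gamma p(0))/c^2$. Then $z(N)<\infty$ and, on $[0,N]$,
\begin{equation}\label{eq:zp}
z'=\frac{(1+w)^2}{1+\gamma p},\qquad q'=\frac{p'}{1+\gamma p}.
\end{equation}
If moreover $\delta:=\sup_{[0,N]}|p|\le\delta_0:=1/(2+2\max_{\gamma'\in\Gamma}|\gamma'|)$, then
$$
\hell\le(1+C\delta)\|w-\gamma p/2\|_{[0,N]}+C\delta\|p\|_{[0,N]}+Ce^{-N/2}.
$$
\end{lem}

\begin{proof}
The functions $e^{\gamma y}(1+\gamma p(y))$ and $(1+\gamma p(0))(1+\gamma Q(y))$ agree at zero, and both have derivative $\gamma c^2e^{\gamma y}g^2$. They are therefore equal. This gives $z(N)<\infty$ and, with \eqref{eq:basic}, the identities \eqref{eq:zp}. If $\delta\le\delta_0$, then
$$
|q(y)|=\Bigl|\int_{p(0)}^{p(y)}\frac{\mathrm du}{1+\gamma u}\Bigr|\le4\delta,\qquad
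|\xi|=\frac{|1+w-\sqrt{1+\gamma p}|}{\sqrt{1+\gamma p}}\le(1+C\delta)|w-\gamma p/2|+C\delta|p| .
$$
Now apply Lemma \ref{lem:id}.
\end{proof}

We next combine the best fits on overlapping windows into a single fit.

\begin{lem}\label{lem:chain}
There is an absolute constant $\delta_1>0$ with the following property. For every $t$ there are $\gamma\in\Gamma$ and $c>0$ such that $w=cg_{\gamma,v}-1$ satisfies $w_j\le CM_j$ for every $j$ with $M_j\le\delta_1$. If $\Gamma$ is a single point and $\sup_i\omega_i\le\delta_1$, then also $w_j\le CS_je^{CS_j}$ for all $j$.
\end{lem}

\begin{proof}
By \eqref{eq:omega}, for each $i\ge0$ there is an affine function $\ell_i$, with slope in $-\Gamma/2$, such that
\begin{equation}\label{eq:ell}
\int_i^{i+2}(e^{\ell_i}g_{0,v}-1)^2\diff y=2\omega_i^2 .
\end{equation}
Define $\gamma$ and $c$ by $e^{\ell_0(y)}=ce^{-\gamma y/2}$, so that $1+w=e^{\ell_0}g_{0,v}$.

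Suppose that $M_j\le\delta_1$ and $1\le i\le j$. Then $\omega_{i-1},\omega_i\le\delta_1$. Each of the intervals $(i,i+1/3)$ and $(i+2/3,i+1)$ contains a point at which
$$
(e^{\ell_{i-1}}g_{0,v}-1)^2+(e^{\ell_i}g_{0,v}-1)^2\le6(\omega_{i-1}^2+\omega_i^2).
$$
For small $\delta_1$, taking logarithms gives $|\ell_i-\ell_{i-1}|\le C(\omega_{i-1}+\omega_i)$ at both points. As $\ell_i-\ell_{i-1}$ is affine, its modulus is at most $C(j-i+1)(\omega_{i-1}+\omega_i)$ on $[j,j+1]$. Summing over $i$ shows that $|\ell_j-\ell_0|\le CM_j$ on $[j,j+1]$. The first claim follows from \eqref{eq:ell} and
$$
w=e^{\ell_0-\ell_j}(e^{\ell_j}g_{0,v}-1)+(e^{\ell_0-\ell_j}-1).
$$
Under the assumptions of the second claim, the differences $\ell_i-\ell_{i-1}$ are constant. Then $|\ell_j-\ell_0|\le CS_j$ for all $j$, and the same identity applies.
\end{proof}

The last two lemmas concern the operator $R$ and show where the value $-1/2$ comes from. For $y\in[j,j+1]$, the definitions give
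\begin{equation}\label{eq:Rpm}
|R_+\phi(y)|\le C\sum_{i\le j}e^{-\gamma(j-i)}[\phi]_i,\qquad|R_-\phi(y)|\le C\sum_{i\ge j}e^{-\gamma(j-i)}[\phi]_i,
\end{equation}
and therefore
\begin{equation}\label{eq:R}
e^{-j/2}|R\phi(y)|\le C\sum_{i\ge0}e^{-\kappa|j-i|}e^{-i/2}[\phi]_i .
\end{equation}

\begin{lem}\label{lem:R}
Let $-1/2\notin\Gamma$ and $\gamma\in\Gamma$.
\begin{enumerate}
\item $\|R\phi\|^2\le C\sum_je^{-j}[\phi]_j^2$. In particular, $R$ is bounded on $\LL$.
\item If $0\le\theta\le1$, $1-\theta\le\kappa$ and $[\phi]_j\le be^{\theta j/2}$ for all $j$, then $|R\phi(y)|\le Cbe^{\theta y/2}$ for all $y\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
On $\Gamma$, $\kappa$ is bounded away from zero. Part (a) follows from \eqref{eq:R} and Young's inequality. In (b), the sum in \eqref{eq:R} is at most $be^{-(1-\theta)j/2}\sum_ie^{-\kappa|j-i|/2}$.
\end{proof}

\begin{lem}\label{lem:N}
Let $\gamma\ne-1/2$ and $G\in\LL$. If $\eta\in\LL$ and $\eta+\gamma I\eta=G$, then $\eta=G-\gamma RG$. The minimum in \eqref{eq:N} is attained, and
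$$
\NN_\gamma^2(G)=\begin{cases}
\|G-\gamma RG\|^2-(1+2\gamma)\Bigl(\displaystyle\int_0^\infty(G-\gamma RG)e^{-(1+\gamma)y}\diff y\Bigr)^2,&\gamma>-1/2,\\[2mm]
\|G-\gamma RG\|^2,&\gamma<-1/2.
\end{cases}
$$
In particular, $\NN_\gamma$ is a seminorm that vanishes on constants, and $\NN_\gamma(G)\le C\|G\|$.
\end{lem}

\begin{proof}
If $\eta+\gamma I\eta=G$, then $I\eta$ and $RG$ solve the same linear equation, so they differ by a multiple of $e^{-\gamma y}$. For $\gamma>-1/2$ both vanish at zero. For $\gamma<-1/2$ both belong to $\LL$, while $e^{-\gamma y}$ does not. Hence $I\eta=RG$, which proves the first claim.

The function $1-\gamma R1$ equals $e^{-\gamma y}$ if $\gamma>-1/2$, and zero if $\gamma<-1/2$. Apply the first claim to $G$ plus a constant. Every $\eta$ admissible in \eqref{eq:N} then equals $G-\gamma RG$, plus a multiple of $e^{-\gamma y}$ when $\gamma>-1/2$. All these functions are admissible, because $G-\gamma RG=(RG)'$ and $e^{-\gamma y}+\gamma I(e^{-\gamma\,\cdot})=1$. Orthogonal projection gives the formula.
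\end{proof}

\subsection{Proof of Theorem \ref{th:order}}

\emph{Lower bounds.} Fix $\gamma\in\Gamma$ and $\sigma>0$, and let $w=\sigma^{-1/2}g-1$. Since $\Omega$ is bounded, we may assume that $\hell\le1/(2e)$. If $\hell=0$, Lemma \ref{lem:low} gives $w=0$, and there is nothing to prove. Otherwise define $N\ge2$ by $e^{N/2}\hell=1/2$. The function $g_{\gamma,e^jv}$ is a constant multiple of $g(j+\cdot)$, so $2\omega_j^2\le\int_j^{j+2}w^2$. We use this bound for $j\le N-2$, and $\omega_j\le1$ for the other $j$. By Lemma \ref{lem:low},
$$
\Omega^2+E_\sigma^2\le C\|w\|_{[0,N]}^2+Ce^{-N}\le C\hell^2 .
$$
This proves the lower bounds in (a), (b) and (c).

\emph{Upper bounds.} Take $\gamma$, $c$ and $w$ from Lemma \ref{lem:chain}. If $\Omega=0$, then $w=0$ and $d_\Gamma(t)=0$, so assume that $\Omega>0$. For an integer $N$ to be chosen, let $\phi=(2w+w^2)\one_{[0,N]}$.

Let $L=1$ for (a), and $L=\ln(4/\Omega)>1$ for the first bound in (b). Let $N$ be the largest integer with $e^{N/2}L\Omega\le\delta_2$, where $\delta_2\in(0,1)$ is a small constant depending only on $\Gamma$. If $N<1$, then $L\Omega$ is bounded below and the bound is trivial. Otherwise \eqref{eq:M2} gives $M_j\le Ce^{j/2}\Omega\le C\delta_2$ for $j<N$. For small $\delta_2$, Lemma \ref{lem:chain} and \eqref{eq:M1} then give
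$$
[\phi]_j\le CM_j\le Ce^{j/2}\Omega,\qquad\|w\|_{[0,N]}^2+\sum_je^{-j}[\phi]_j^2\le C\Omega^2 .
$$
Take $p=R\phi$. In case (a), Lemma \ref{lem:R} gives $\|p\|\le C\Omega$ and $|p(y)|\le Ce^{y/2}\Omega$. In case (b), \eqref{eq:R} and the Cauchy--Schwarz inequality give $|p(y)|\le Ce^{y/2}\sqrt N\,\Omega$, where $N\le2L$. In both cases
$$
\sup_{[0,N]}|p|\le C\delta_2,\qquad\|p\|_{[0,N]}\le CL\Omega,
$$
with $C$ independent of $\delta_2$. Fix $\delta_2$ so that $C\delta_2\le\delta_0$. Since $e^{-N/2}\le\sqrt e\,L\Omega/\delta_2$, Lemma \ref{lem:up} yields $d_\Gamma(t)\le CL\Omega$.

For (c), note that the proof of Lemma \ref{lem:chain} uses only \eqref{eq:ell}. We may therefore replace $\omega_0$ by $E_\sigma$ and take $c=\sigma^{-1/2}$. This replaces $\Omega$ by a number not exceeding $\Omega+E_\sigma$. In the argument for (a) we now have $p(0)=0$, so the scale in Lemma \ref{lem:up} is the prescribed $\sigma$. Thus $\hell\le C(\Omega+E_\sigma)$. Together with $\hell\le\sqrt2$, this proves (c).

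For the second bound in (b), let $b=\sup_je^{-j/8}\omega_j$, which we may assume to be small, and take $N=\lceil2\ln(1/b)\rceil$. By \eqref{eq:M2}, $M_j\le Cbe^{j/8}\le Cb^{3/4}$ for $j<N$. Lemma \ref{lem:chain} gives $w_j+[\phi]_j\le Cbe^{j/8}$ for these $j$. Take $p=R_+\phi$ if $\gamma\ge-1/4$, and $p=R_-\phi$ otherwise. In either case \eqref{eq:Rpm} gives $|p(y)|\le Cbe^{y/4}$. Hence $\sup_{[0,N]}|p|\le Cb^{1/2}$ and $\|w\|_{[0,N]}+\|p\|_{[0,N]}\le Cb$. Lemma \ref{lem:up} yields $d_\Gamma(t)\le Cb$.

\emph{Sharpness of the logarithm.} Let $\gamma=-1/2$. For a large integer $n$, choose $F$ and $t$ so that
$$
g^2(y)=1+e^{-n}e^{y/2}\one_{[0,n]}(y).
$$
Then $\omega_j\le Ce^{-n}e^{j/2}$ for $j<n$, and $\omega_j=0$ for $j\ge n$. Thus $0<\Omega\le Ce^{-n}\sqrt n$.

Consider any $\sigma$ with $\hell\le e^{-n}n^{3/2}$. Lemma \ref{lem:low} applies with $N=n$. Its bound on $w$ gives $\sigma=1+o(1)$, and its bounds on $q$ give $\|1-e^{-q/2}\|_{[0,n]}\le C\hell$. Since $e^{-z/2}=1-Q/2$, on $[0,n]$ we have
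$$
2e^{-y/2}(1-e^{-q(y)/2})=\sigma^{-1}e^{-n}y+2(\sigma^{-1}-1)(1-e^{-y/2}).
$$
In $L^2((0,n),\mathrm dy)$, the squared distance from the function $y$ to the multiples of $1-e^{-y/2}$ is
$$
\frac{n^3}3-\frac{(n^2/2+O(1))^2}{n+O(1)}\sim\frac{n^3}{12}.
$$
Therefore $\hell\ge C^{-1}e^{-n}n^{3/2}$ for these $\sigma$, and hence for all $\sigma$. As $x\ln(4/x)$ increases near zero, we also have $\Omega\ln(4/\Omega)\le Ce^{-n}n^{3/2}$. This completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:iff}}

By monotonicity or by Potter's bounds \citep[Proposition B.1.9]{dHF}, $r(e^jv)\le2e^{j/8}r(v)$ for all $j\ge0$ and all large $v$. Theorem \ref{th:order}(b) then gives
$$
C^{-1}\frac{\omega_\Gamma(v)}{r(v)}\le\frac{d_\Gamma(t)}{r(v)}\le2C\sup_{u\ge v}\frac{\omega_\Gamma(u)}{r(u)},
$$
which proves both equivalences. The last statement is the case $r=1$. \qed

\subsection{Proof of Theorem \ref{th:equiv}}\label{sec:pfequiv}

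Take $\Gamma=\{\gamma\}$. By Corollary \ref{cor:iff}, $\epsilon:=\sup_j\omega_j\to0$, and clearly $\Omega\le2\epsilon$. If $\Omega=0$, both sides of the asserted relation vanish, so assume that $\Omega>0$. By Theorem \ref{th:order}(a), it suffices to show that $d_\gamma(t)=\NN_\gamma(g)/\|g\|+o(\Omega)$.

\emph{Step 1: localisation.} Let $\theta=\max(1/2,1-\kappa)<1$ and $m=\epsilon^{-(1-\theta)/4}$. Then $m\to\infty$ and $\epsilon\le m^{-4}$. Define
$$
N_-=\Bigl\lfloor2\ln\frac1{m^2\Omega}\Bigr\rfloor,\qquad N_0=2\ln\frac1{m\Omega},\qquad N_+=\Bigl\lceil2\ln\frac m\Omega\Bigr\rceil .
$$
Both $N_-$ and $N_0-N_-$ tend to infinity. We have $\omega_j\le\min(\epsilon,e^{j/2}\Omega)\le m^{-4}(e^{j/2}\Omega)^\theta$. By \eqref{eq:M2}, $M_j\le Cm^{-4}(e^{j/2}\Omega)^\theta$, which is at most $Cm^{-3}$ for $j\le N_+$. So the function $w=cg-1$ of Lemma \ref{lem:chain} satisfies
\begin{equation}\label{eq:w1}
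w_j\le Cm^{-4}(e^{j/2}\Omega)^\theta\le Cm^{-3},\qquad j<N_+ .
\end{equation}
For $j\ge N_-$ we have $S_j\le M_{N_-}+\epsilon(j-N_-)\le Cm^{-4}(1+j-N_-)$. The second part of Lemma \ref{lem:chain} gives, for large $v$,
$$
\sum_{j\ge N_-}e^{-j}w_j^2\le Cm^{-8}e^{-N_-}\le Cm^{-4}\Omega^2 .
$$
Together with \eqref{eq:M1}, this shows that
\begin{equation}\label{eq:w2}
\|w\|=O(\Omega),\qquad\|w\|_{[N_-,\infty)}=o(\Omega).
\end{equation}
In particular $g\in\LL$. Since $\Omega\le Cm^{-4}\Omega^\theta$ and $N_-\to\infty$, the estimates \eqref{eq:w1} and \eqref{eq:w2} remain true if $c$ is multiplied by $1+O(\Omega)$. For any such choice of $c$, Lemma \ref{lem:N} gives
$$
\frac{\NN_\gamma(g)}{\|g\|}=\frac{\NN_\gamma(w)}{\|1+w\|}=\NN_\gamma(w)+O(\Omega^2).
$$
It remains to compare $d_\gamma(t)$ with $\NN_\gamma(w)$. We may adjust $c$ separately for each of the two inequalities.

\emph{Step 2: upper bound.} Let $\eta$ attain $\NN_\gamma(w)$, with $\eta+\gamma I\eta=w-b$ for a constant $b$. By \eqref{eq:hardy} and \eqref{eq:w2}, $b=O(\Omega)$. Dividing $c$ and $\eta$ by $1+b$, we may assume that $b=0$. Then $\eta=w-\gamma Rw$, by Lemma \ref{lem:N}.

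Take $N=N_+$ and $p=R[(2w+w^2)\one_{[0,N]}]$. By \eqref{eq:w1} and Lemma \ref{lem:R}(b), $\sup_{[0,N]}|p|\le Cm^{-3}$. By Lemma \ref{lem:R}(a),
$$
\|p-2Rw\|\le C\|w\|\max_{j<N}w_j+C\|w\|_{[N,\infty)}=o(\Omega).
$$
Thus $\|p\|=O(\Omega)$ and $\|w-\gamma p/2-\eta\|=o(\Omega)$. Since $e^{-N/2}\le\Omega/m$, Lemma \ref{lem:up} gives
$$
d_\gamma(t)\le\|\eta\|+o(\Omega)=\NN_\gamma(w)+o(\Omega).
$$

\emph{Step 3: lower bound.} Choose $\sigma$ with $\hell\le d_\gamma(t)+\Omega^2$, so that $\hell=O(\Omega)$. Lemma \ref{lem:low} applies with $N=N_0$ and $\delta=O(1/m)$. Both $\sigma^{-1/2}g-1$ and $cg-1$ have norm $O(\Omega)$ on $[0,1]$, so $\sigma^{-1/2}=c(1+O(\Omega))$. We may therefore take $c=\sigma^{-1/2}$.

By \eqref{eq:hardy}, $\int_{N_-}^{N_0}(I\xi)^2e^{-y}\diff y=O(\Omega^2)$. As $N_0-N_-\to\infty$, there is $Y\in[N_-,N_0]$ with $e^{-Y/2}|I\xi(Y)|=o(\Omega)$. Put $\eta=\xi\one_{[0,Y]}$. Lemma \ref{lem:low} and \eqref{eq:w2} give
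$$
\|w-\eta-\gamma I\eta\|\le C\delta\hell+\|w\|_{[Y,\infty)}+|\gamma|e^{-Y/2}|I\xi(Y)|=o(\Omega).
$$
By definition, $\NN_\gamma(\eta+\gamma I\eta)\le\|\eta\|$. Since $\NN_\gamma$ is a bounded seminorm,
$$
\NN_\gamma(w)\le\|\eta\|+o(\Omega)\le e^\delta\hell+o(\Omega)=d_\gamma(t)+o(\Omega).
$$
This completes the proof. \qed

\subsection{Proofs of Corollary \ref{cor:A} and Example \ref{ex:osc}}

From \eqref{eq:A},
\begin{equation}\label{eq:B}
g_{\gamma,v}^2(y)=s(t)e^{B(y)},\qquad B(y)=\int_0^yA(ve^u)\diff u .
\end{equation}
We have $e^{x/2}-1\le x$ on $[0,1]$. So both $\omega_\gamma(v)$ and $\min(1,E_{s(t)})$ are at most $\int_0^2|A(ve^y)|\diff y$. Applying this at $e^jv$ gives $\omega_j^2\le2\int_j^{j+2}A^2(ve^y)\diff y$. Part (a) now follows from Theorem \ref{th:order}(a) and (c).

For (b), part (a) shows that $d_\gamma(t)\to0$, and we use the notation of Section \ref{sec:pfequiv}. If $\Omega=0$, both sides vanish. Otherwise, $\ln(1+w)$ differs from $B/2$ by a constant, so it has Lipschitz constant $o(1)$. With \eqref{eq:w1}, this gives $\sup_{[0,N_+]}|w|\to0$, and $|\ln(1+w(y))|\le o(1)(1+y-N_+)$ for $y\ge N_+$. By \eqref{eq:w2}, $\|w-\ln(1+w)\|=o(\Omega)$. Hence $d_\gamma(t)=\NN_\gamma(B)/2+o(\Omega)$.

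It remains to compute $\NN_\gamma(B)$. Put $\lambda=\gamma+1/2$ and $\psi(y)=e^{-y/2}A(ve^y)$. A function $\eta$ is admissible in \eqref{eq:N} for $G=B$ exactly when $\zeta=e^{-y/2}\eta$ is a solution in $L^2(\mathrm dy)$ of $\zeta'+\lambda\zeta=\psi$. The function
$$
\varphi(y)=\frac1{2\kappa}\int_0^\infty\bigl\{e^{-\kappa|y-u|}-e^{-\kappa(y+u)}\bigr\}\psi(u)\diff u
$$
satisfies $\varphi(0)=0$ and $-\varphi''+\kappa^2\varphi=\psi$, with $\varphi,\varphi'\in L^2(\mathrm dy)$. So $\zeta_0=\lambda\varphi-\varphi'$ is one such solution. For any such solution $\zeta$, integration by parts gives $\int\zeta\zeta_0=\int\psi\varphi$. Thus $\zeta-\zeta_0$ is orthogonal to $\zeta_0$, and $\NN_\gamma^2(B)=\int\zeta_0^2=\int\psi\varphi$. This proves (b).

In Example \ref{ex:osc}, $g$ is proportional to $1+v^{-\nu}G_v$, where $G_v(y)=e^{-\nu y}\sin(v^\tau e^{\tau y})$. So $\omega_\gamma(v)\le v^{-\nu}$, and Theorem \ref{th:equiv} gives $d_\gamma(t)\sim v^{-\nu}\NN_\gamma(G_v)$. By the Riemann--Lebesgue lemma, $\|G_v\|^2\to1/(2+4\nu)$, $G_v\to0$ weakly in $\LL$, and $RG_v\to0$ pointwise. Since $|RG_v|\le|R1|\in\LL$, also $\|RG_v\|\to0$. Lemma \ref{lem:N} gives $\NN_\gamma^2(G_v)\to1/(2+4\nu)$. \qed

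\subsection{Proof of Theorem \ref{th:const}}\label{sec:pfconst}

Let $a=A(v)$. A regularly varying function is locally bounded near infinity, so \eqref{eq:B} holds for large $v$. By the uniform convergence theorem, $B(y)/a\to\int_0^ye^{\rho u}\diff u$ locally uniformly. For real $\alpha,\beta$, let $\chi_{\alpha,\beta}$ be the solution of
\begin{equation}\label{eq:chi}
\chi_{\alpha,\beta}'+\gamma\chi_{\alpha,\beta}=e^{\rho y}-\alpha,\qquad\chi_{\alpha,\beta}(0)=-\beta .
\end{equation}
We show that the two limits in the theorem are $\frac12\inf_\beta\|\chi_{0,\beta}\|$ and $\frac12\inf_{\alpha,\beta}\|\chi_{\alpha,\beta}\|$. The lemmas are applied with a shape $\gamma_t\in\Gamma$ in place of $\gamma$. For the first limit, take $\gamma_t=\gamma$ and $\alpha_t=\alpha=0$ throughout.

\emph{Lower bound.} Consider a sequence $t\to x^*$, with shapes $\gamma_t=\gamma+\alpha_ta\in\Gamma$ and scales $\sigma_t=s(t)e^{\beta_ta}$, along which $\hell/|a|$ has a finite limit. The function $w=\sigma_t^{-1/2}g_{\gamma_t,v}-1$ satisfies
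\begin{equation}\label{eq:wab}
(1+w(y))^2=\exp\{B(y)-a(\alpha_ty+\beta_t)\}.
\end{equation}
By Lemma \ref{lem:low}, $\|w\|_{[0,1]}=O(|a|)$. Hence $w=O(|a|)$ at some point of $(0,1/3)$ and at some point of $(2/3,1)$. It follows that $(\alpha_t,\beta_t)$ is bounded. Pass to a subsequence along which it converges to some $(\alpha,\beta)$.

Let $p=R_+(2w+w^2)$, with shape $\gamma_t$. Then $p/a$ and $p'/a$ converge locally uniformly to $p_\infty$ and $p_\infty'$, where $p_\infty(0)=0$ and
\begin{equation}\label{eq:pinf}
p_\infty'+\gamma p_\infty=\int_0^ye^{\rho u}\diff u-\alpha y-\beta .
\end{equation}
Thus $p_\infty'=\chi_{\alpha,\beta}$. By \eqref{eq:zp}, $q\to0$ and $\xi/a\to\chi_{\alpha,\beta}/2$ locally uniformly. Apply Lemma \ref{lem:id} with $N$ fixed, and then let $N\to\infty$. This gives
\begin{equation}\label{eq:fatou}
\lim\hell/|a|\ge\|\chi_{\alpha,\beta}\|/2 .
\end{equation}

\emph{Upper bound.} Fix $\alpha,\beta$ with $\chi_{\alpha,\beta}\in\LL$. Let $\gamma_t=\gamma+\alpha a$, and define $w$ as above with $(\alpha_t,\beta_t)=(\alpha,\beta)$. For each $\varepsilon>0$ and all large $v$, Potter's bounds and $A\to0$ give $|A(ve^y)|\le\min(2|a|e^{\varepsilon y/3},\varepsilon/3)$ for all $y\ge0$. Using $|e^x-1|\le|x|e^{|x|}$, we obtain
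\begin{equation}\label{eq:potter}
|B(y)|\le\varepsilon y,\qquad|w(y)|\le|2w(y)+w^2(y)|\le C|a|e^{\varepsilon y},\qquad y\ge0,
\end{equation}
where $C$ does not depend on $t$ or $y$.

With shape $\gamma_t$, let $p=R_+(2w+w^2)$ if $\gamma>-1/2$, and $p=R_-(2w+w^2)$ if $\gamma\le-1/2$. For small $\varepsilon$, \eqref{eq:potter} gives $|w|+|p|\le C|a|e^{\lambda y}$ for some $\lambda\in(0,1/2)$. By dominated convergence, $p/a$ converges pointwise to a solution $p_\infty$ of \eqref{eq:pinf}, and $(w-\gamma_tp/2)/a\to p_\infty'/2$ in $\LL$. Here again $p_\infty'=\chi_{\alpha,\beta}$. For $\gamma>-1/2$ this holds because $p_\infty(0)=0$. For $\gamma\le-1/2$ it holds because the differential equation in \eqref{eq:chi} has only one solution in $\LL$.

Choose $\lambda'\in(\lambda,1/2)$ and $N=\ln(1/|a|)/\lambda'$. Then $\sup_{[0,N]}|p|\to0$ and $e^{-N/2}=o(|a|)$. Lemma \ref{lem:up} provides scales for which $\limsup\hell/|a|\le\|\chi_{\alpha,\beta}\|/2$.

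\emph{The constants.} Suppose first that $\gamma\ne0$ and $\gamma+\rho\ne0$. Then
$$
\chi_{\alpha,\beta}(y)=\frac{e^{\rho y}}{\gamma+\rho}-\frac\alpha\gamma+be^{-\gamma y},
$$
where $b$ runs through $\mathbb R$ as $\beta$ does. If $\gamma\le-1/2$, the norm is finite only for $b=0$. The inner product of $e^{\lambda y}$ and $e^{\lambda'y}$ in $\LL$ is $1/(1-\lambda-\lambda')$. By Cauchy's determinant formula, for distinct $\lambda_i<1/2$ the distance from $e^{\rho y}$ to the span of the $e^{\lambda_iy}$ is
$$
\frac1{\sqrt{1-2\rho}}\prod_i\frac{|\rho-\lambda_i|}{1-\rho-\lambda_i}.
$$
Hence $\inf_\beta\|\chi_{0,\beta}\|$ equals $(1-2\rho)^{-1/2}/(1-\rho+\gamma)$ if $\gamma>-1/2$, and $(1-2\rho)^{-1/2}/|\gamma+\rho|$ if $\gamma\le-1/2$. Both values are $2K_{\gamma,\rho}$. Letting $\alpha$ vary adds the exponent $0$ to the span, which contributes the factor $|\rho|/(1-\rho)$.

The excluded cases have $\gamma\ge0$ and follow by continuity in $\gamma$. Indeed,
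$$
\chi_{\alpha,\beta}=R_+(e^{\rho\,\cdot})-\alpha R_+1-\beta e^{-\gamma y}.
$$
The three functions on the right depend continuously on $\gamma>-1/2$ as elements of $\LL$, and the last two are linearly independent. \qed

\subsection{Proof of Proposition \ref{pr:div}}

(a) Let $c=s(t)^{-1/2}$, so that $(1+w)^2=e^B$. Take $p=R_+(e^B-1)$ if $\gamma\ge0$, and $p=R_-(e^B-1)$ if $\gamma<0$. Then
$$
1+\gamma p(y)=\begin{cases}
e^{-\gamma y}+\gamma\int_0^ye^{-\gamma(y-u)}e^{B(u)}\diff u,&\gamma\ge0,\\[1mm]
|\gamma|\int_y^\infty e^{-\gamma(y-u)}e^{B(u)}\diff u,&\gamma<0.
\end{cases}
$$
Since $x^*-t=s(t)\int_0^\infty e^{\gamma u+B(u)}\diff u$, the scale $(1+\gamma p(0))s(t)$ of Lemma \ref{lem:up} equals $\tilde s(t)$ in both cases. For small $\varepsilon$ and large $v$, \eqref{eq:potter} with $\alpha=\beta=0$ gives
$$
1+\gamma p\ge e^{-\varepsilon y}/2,\qquad e^B\ge e^{-\varepsilon y},\qquad|p|+|p'|\le C|a|e^{\varepsilon y}.
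$$
So \eqref{eq:zp} holds on $[0,\infty)$, that is, $z'-1=p'/(1+\gamma p)$ and $1-1/z'=p'e^{-B}$. As $\ln z'$ lies between these two numbers,
\begin{equation}\label{eq:dom}
|\xi|+|z'-1|+|\ln z'|+|q|\le C|a|e^{2\varepsilon y},\qquad y\ge0 .
\end{equation}
By dominated convergence in the definition of $p$, we have $p'/a\to\chi$ pointwise. Therefore $(z'-1)/a\to\chi$, $\xi/a\to\chi/2$ and $q/a\to I\chi$.

By \eqref{eq:basic}, the value of $\ln(l/h_\gamma)$ at $Q(y)$ is $\Lambda(y)=q(y)-\ln z'(y)$, and $\Lambda/a\to I\chi-\chi$. Letting $N\to\infty$ in Lemma \ref{lem:id}, and using $\int_0^\infty qe^{-y}\diff y=\int_0^\infty(z'-1)e^{-y}\diff y$, we get
\begin{align*}
\hell^2&=\int_0^\infty\xi^2e^{-(y+z)/2}\diff y,&\kulb&=\int_0^\infty(z'-1-\ln z')e^{-y}\diff y,\\
\vari&=\int_0^\infty(1-e^{-\Lambda})_+e^{-y}\diff y,&\pdiv_k&=\int_0^\infty|\Lambda|^ke^{-y}\diff y .
\end{align*}
Now $z\ge0$, $0\le z'-1-\ln z'\le(z'-1)\ln z'$ and $(1-e^{-\Lambda})_+\le|\Lambda|$. By \eqref{eq:dom} with $\varepsilon$ small enough, dominated convergence applies to each integral divided by the relevant power of $|a|$. This gives the four limits. For $\vari$ we also use $\int_0^\infty(I\chi-\chi)e^{-y}\diff y=0$, so that the positive and negative parts of $I\chi-\chi$ each contribute $W_1/2$ to $W_1$.

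(b) The scale $s(t)$ and the shape $\gamma$ correspond to $\alpha_t=\beta_t=0$ in \eqref{eq:wab}. For $\gamma\le-1/2$, the function $\chi_{0,0}=(e^{\rho y}-e^{-\gamma y})/(\gamma+\rho)$ is not in $\LL$. By \eqref{eq:fatou}, $\hell/|a|$ has no finite limit point.

(c) By \eqref{eq:potter} and dominated convergence,
$$
\mu_t=\int_0^\infty e^{\gamma u}(e^{B(u)}-1)\diff u\sim\frac a{\gamma(\gamma+\rho)}.
$$
The support of $l_{t,s(t)}(\cdot+\mu_t)$ starts at $-\mu_t$, and that of $h_\gamma$ starts at $0$. Between these two points one of the densities vanishes. The other equals $1+o(1)$ uniformly there, because $h_\gamma(0+)=1$ and, with $\sigma=s(t)$, \eqref{eq:basic} gives $l_{t,s(t)}(Q(y))=e^{-(1+\gamma)y-B(y)}$. This interval alone contributes $(1+o(1))|\mu_t|$ to the squared Hellinger distance. \qed

\end{document}
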